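# Gate or Subtract? The Rank Cost of Fusing Sparse and Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid attention combines a sparse branch with a low-rank branch. The branches can be added with nonnegative gates, as in ELSAA, or the sparse branch can subtract the low-rank estimate on its support, as in Scatterbrain. We show that this choice changes the required rank superpolynomially. Let $\rho$ bound the query–key norm product, and let the sparse branch read a fraction $e^{-\Lambda}$ of the $n$ keys. At constant output error and in dimension at least $2\rho$, the optimal rank of gated attention is $\exp\Theta(\min\{\log n,\sqrt{\rho\Lambda}\})$, over all feature maps, masks and gates. With subtraction, rank $\exp\widetilde O((\rho\Lambda^2)^{1/3})$ suffices. A superpolynomial gap remains even when the gated factorization is fitted to the whole attention matrix. We also prove that the cube root is the optimal degree for polynomial features. The proof uses a form of symmetrization that avoids any small prescribed set of inputs. It shows, in addition, that the probabilistic threshold polynomials of Alman, Chan and Williams have optimal degree up to the cube root of a logarithm, once their error is quasipolynomially small.

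## 1. Introduction

For a query $q$ and keys $k_1,\dots,k_n$ in the unit ball $\mathbb B^d$, softmax attention forms the row

$$
x_j=\rho\langle q,k_j\rangle,\qquad Z=\sum_{j=1}^n e^{x_j},\qquad P_j=e^{x_j}/Z .
$$

The parameter $\rho$ absorbs the norms and the temperature. Hybrid methods replace $P$ by $S+L$, where $S$ is sparse and $L$ comes from a low-dimensional feature map.

There are two established ways to combine these terms. Scatterbrain (Chen et al., 2021) sets the sparse term equal to the exact weight minus the low-rank estimate on the selected keys. ELSAA (Heidari et al., 2026) normalizes each branch separately and adds the results with denominator-aware gates, so that both terms are nonnegative. Heidari et al. show that a sparse plus low-rank matrix can have full rank, and they leave the output error of their fusion rule open. This raises a basic question: how much rank does a sparse branch save, and can a good gate do the work of subtraction?

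The table summarizes our answer for a fixed sparse fraction and a fixed output error.

| Architecture | $\log(\text{rank})$ for long contexts | Rank $n^{o(1)}$ suffices |
|---|---|---|
| Low rank alone | $\Theta(\rho)$ | iff $\rho=o(\log n)$ |
| Gated hybrid | $\Theta(\rho^{1/2})$ | iff $\rho=o(\log^2n)$ |
| Subtractive hybrid | $O(\rho^{1/3}\log\rho)$ | if $\rho=o((\log n/\log\log n)^3)$ |

A gated sparse branch can only supply missing mass. A subtractive one can also erase large mistakes on keys that deserve almost no attention. This lets the low-rank branch use much cheaper features that occasionally fail badly.

We make three contributions. First, we determine the optimal rank of gated attention up to a constant in the exponent, jointly in length, norm and sparsity. Second, we construct a subtractive scheme that beats every gated scheme superpolynomially. Third, we prove a nearly matching degree lower bound, which also applies to a standard tool of fast nearest-neighbor search.

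## 2. Related Work

**Sparse plus low-rank attention.** Chen et al. (2021) separate hybrids from each single branch on particular matrices and on a clustered input model. Heidari et al. (2026) analyze algebraic rank. Neither work gives a worst-case tradeoff between rank and sparsity, or a separation between the two fusion rules.

**Low-rank attention and compression.** Positive random features give rank $e^{O(\rho)}$ (Choromanski et al., 2021). Polynomial expansions give almost linear time for small entries (Aggarwal & Alman, 2022; Alman & Song, 2023). Sui et al. (2026) study row-$\ell_1$ approximation rank at fixed interaction dimension, and Opazo (2026) proves feature lower bounds for nonnegative kernels. Chen et al. (2026) show that streaming memory grows as $e^{(1\pm o(1))\rho}$. These results do not allow a sparse branch that selects keys from the whole context for each query.

**Polynomials that may err.** The probabilistic degree of majority has square-root order (Alman & Williams, 2015; Srinivasan et al., 2019). Alman, Chan and Williams (2016) obtained a cube root by asking only for bounded values below the threshold and large values above it. Our subtractive scheme adapts their product of a probabilistic filter and a Chebyshev polynomial. We know of no earlier lower bound matching their cube root.

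**Borrowed techniques.** The upper bounds use the Chebyshev expansion of the exponential (see Sachdeva & Vishnoi, 2014), hyperplane hashing (Charikar, 2002), and squaring a sketch to make it nonnegative (Kacham et al., 2024). The gated lower bound builds on pattern matrices (Sherstov, 2011) and maximum-volume bases (Awerbuch & Kleinberg, 2004).

Our symmetrization combines that of Minsky and Papert (1969) with the idea of multiplying by a square that vanishes on the errors (Aspnes et al., 1994). The new step is to choose the multiplier harmonic, in the sense of Filmus and Mossel (2019), so that its degree divides out exactly. The block weights in that proof resemble those of Goldmann et al. (1992), and its last univariate step follows Buhrman et al. (1999).

## 3. Methodology

We measure error in $\ell_1$. Indeed, $\|\widehat P-P\|_1$ is the largest possible output error $\|\sum_j(\widehat P_j-P_j)v_j\|$ over values of norm at most one.

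### 3.1 Low-rank branch: key features

The low-rank branch uses a random map $\psi:\mathbb B^d\to\mathbb R^r$, drawn independently of the input. Its weights are $L_j=\langle\varphi,\psi(k_j)\rangle$ for a read-out vector $\varphi\in\mathbb R^r$. Its output can therefore be computed from the summary $\sum_j\psi(k_j)v_j^\top$. The features may be signed or discontinuous. This covers Performer, the RACE branch used by ELSAA, and any learned map that is fixed after training.

### 3.2 Sparse branch: arbitrary selection

The sparse branch is a vector $S\in\mathbb R^n$ with at most $\tau n$ nonzero entries. We write $\Lambda=\log(1/\tau)$. Both $S$ and $\varphi$ may depend arbitrarily on the input and on the scheme's randomness. In particular, the lower bounds allow a perfect key selector and exact denominators.

### 3.3 Gated and subtractive fusion

ELSAA outputs $g_{\rm sparse}\,m_{\rm sparse}\,O_{\rm sparse}+g_{\rm lr}\,O_{\rm lr}$, where the three scalars are nonnegative and each $O$ is a weighted average of values. Absorbing the scalars gives $S\ge0$ and $L\ge0$. These two inequalities are all that we require of a *gated* scheme.

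A *subtractive* scheme has no sign constraint. Its best choice is $S_j=P_j-L_j$ on the selected keys. Restricting linear attention to the complement of a sparse mask is an instance of this rule.

## 4. A Rank View of Gating and Subtraction

**Definition 4.1 (Optimal rank).** A scheme has error $\varepsilon$ if $\mathbb E\|S+L-P\|_1\le\varepsilon$ for every query and every $n$ keys. The least $r$ for which a gated scheme has error $\varepsilon$ is $r_{\rm gate}$. The least $r$ for a subtractive scheme is $r_{\rm sub}$.

Throughout, $\varepsilon\in(0,1/20]$ is fixed, $e^{-\rho}\le\tau\le1/100$, and $n,\rho$ exceed an absolute constant. Implied constants depend only on $\varepsilon$. Logarithms are natural.

**Theorem 4.2 (Square-root law for gating).** If $d\ge2\rho$, then

$$
\log r_{\rm gate}=\Theta\big(\min\{\log n,\sqrt{\rho\Lambda}\}\big).
$$

The upper bound holds in every dimension.

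The bound $O(\sqrt{\rho\Lambda})$ is attained by exact softmax on the highest-scoring keys together with a squared polynomial kernel. The lower bound says that no other selector, feature map or gate improves the exponent by more than a constant factor.

**Theorem 4.3 (Cube-root bound for subtraction).** For every $n$ and $d$,

$$
\log r_{\rm sub}=O\big((\rho\Lambda^2)^{1/3}\log(2\rho/\Lambda)\big).
$$

For example, at $\rho=\log^2n$ and $\tau=1/100$, gating needs rank $n^{\Omega(1)}$ while subtraction needs only $n^{o(1)}$. The next result shows that this gap is not caused by fixing the features in advance.

**Theorem 4.4 (Separation for fitted factorizations).** Let $n=2^D$ with $D\ge100$, and let $\tau=1/(100(D+1))$. There is an $n\times n$ attention matrix $P$ with $\rho=20D^2$ that has the following properties, where $S$ always has at most $\tau n$ nonzero entries per row.

1. If $S,L$ are entrywise nonnegative and every row of $S+L-P$ has $\ell_1$ norm at most $1/2$, then $\operatorname{rank}L\ge n^{1/4}$.
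2. Without sign constraints, row error $1/10$ is attained with $\operatorname{rank}L=n^{o(1)}$.

We next ask whether the cube root can be improved. For even $\rho$, consider binary inputs $q,k_j\in\{\pm1\}^\rho$ with scores $\langle q,k_j\rangle$. Let $g_{\rm sub}$ be the least $g$ such that, for every $n$, some subtractive scheme has error $\varepsilon$ on these inputs using features that are polynomials of degree at most $g$ in the key. The number of features is unrestricted.

**Theorem 4.5 (The cube root is the optimal degree).** There is an absolute constant $C$ such that, if $\Lambda\ge C\log^2\rho$, then

$$
\Omega\!\left(\Big(\frac{\rho\Lambda^2}{\log(2\rho/\Lambda)}\Big)^{1/3}\right)\le g_{\rm sub}\le O\big((\rho\Lambda^2)^{1/3}\big).
$$

The same proof gives a statement that does not involve attention.

**Theorem 4.6 (Probabilistic threshold polynomials).** Let $N$ be even and $C\log^2N\le\log s\le N$. Let $\mathbf p$ be a random real polynomial of degree at most $g$. Suppose that for each $z\in\{0,1\}^N$, with probability at least $1-1/s$,

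$$
|\mathbf p(z)|\le1\ \text{ if }|z|<N/2,\qquad \mathbf p(z)\ge s\ \text{ if }|z|\ge N/2 .
$$

Then

$$
g=\Omega\!\left(\Big(\frac{N\log^2s}{\log(2N/\log s)}\Big)^{1/3}\right).
$$

Alman, Chan and Williams (2016, Theorem 1.3) construct such polynomials with degree $O(N^{1/3}\log^{2/3}(Ns))$. In this range their degree is therefore optimal up to a factor $O(\log^{1/3}N)$.

Appendix A proves the upper bounds, Appendix B the lower bounds for gating, and Appendix C the degree lower bounds.

## 5. Results and Discussion

**Whole matrices and causal masks.** Concatenate $\lceil\log_2(n/\delta)\rceil$ independent feature maps and let each query use its best copy. By Markov's inequality, all $n$ rows then have error at most $2\varepsilon$ with probability at least $1-\delta$. The square-root and cube-root feature maps do not depend on $n$, so they also serve every prefix of a causal sequence.

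**Low rank alone.** Positive random features have relative variance at most $e^{4\rho}$ (Choromanski et al., 2021), so rank $\lceil e^{4\rho}/\varepsilon^2\rceil$ suffices. The proof in Appendix B.2 also applies to signed $L$ when $S=0$. Taking $\Lambda=\rho$ there completes the first row of the table.

**Normalized heads.** Queries and keys of norm $\sqrt d$, with the usual scaling $1/\sqrt d$, have $\rho=\sqrt d$. At a fixed sparse fraction and for long contexts, the three log-ranks are $\Theta(d^{1/2})$, $\Theta(d^{1/4})$ and $O(d^{1/6}\log d)$.

**A ratio of denominators is enough for gating.** Dividing a nonnegative row $S+L$ by its total mass at most doubles its error. The resulting output is $mO_{\rm sparse}+(1-m)O_{\rm lr}$ with $m=\|S\|_1/(\|S\|_1+\|L\|_1)$. Thus a multiplier of ELSAA's form attains the optimal gated exponent up to a constant, given suitable features.

**Scope.** The results concern representation. They do not bound the time needed to find the mask or the read-out, and the constants are not tuned for practical sizes. Theorem 4.5 bounds degree. We do not prove a matching lower bound on $r_{\rm sub}$ for arbitrary features.

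## 6. Future Work

**Rank under subtraction.** A matching lower bound for Theorem 4.3 would be a rigidity statement for approximate probabilistic rank. Alman and Williams (2017) study the exact analogue.

**Selecting mistakes.** Our subtractive mask contains the keys on which the features fail, as well as the high-scoring keys. Hash-based selectors look only for the latter. A fast selector for the former would make the separation algorithmic.

## 7. Conclusion

A gated sparse branch lowers the exponent of the required rank from $\rho$ to $\sqrt{\rho\Lambda}$, and it can do no better. Subtraction lowers the exponent to $(\rho\Lambda^2)^{1/3}$, up to a logarithm, and polynomial features cannot have substantially smaller degree. The choice of fusion rule therefore limits what a hybrid layer of a given rank can approximate.

## References

- Aggarwal, A., Alman, J. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC, 2022.
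- Alman, J., Chan, T. M., Williams, R. Polynomial representations of threshold functions and algorithmic applications. FOCS, 2016. arXiv:1608.04355.
- Alman, J., Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.
- Alman, J., Williams, R. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015. arXiv:1507.05106.
- Alman, J., Williams, R. Probabilistic rank and matrix rigidity. STOC, 2017.
- Aspnes, J., Beigel, R., Furst, M., Rudich, S. The expressive power of voting polynomials. *Combinatorica*, 1994.
- Awerbuch, B., Kleinberg, R. Adaptive routing with end-to-end feedback. STOC, 2004.
- Buhrman, H., Cleve, R., de Wolf, R., Zalka, C. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
- Charikar, M. Similarity estimation techniques from rounding algorithms. STOC, 2002.
- Chen, B., Dao, T., Winsor, E., Song, Z., Rudra, A., Ré, C. Scatterbrain: Unifying sparse and low-rank attention approximation. NeurIPS, 2021.
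- Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., Prokhorov, B. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- Choromanski, K., et al. Rethinking attention with Performers. ICLR, 2021.
- Coppersmith, D., Rivlin, T. J. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
- Filmus, Y., Mossel, E. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Relat. Fields*, 2019.
- Goldmann, M., Håstad, J., Razborov, A. Majority gates vs. general weighted threshold gates. *Comput. Complexity*, 1992.
- Heidari, M., Rahimi, M. M., Moon, J. ELSAA: Efficient low-rank and sparse attention approximation for training Transformers. arXiv:2607.20214, 2026.
- Kacham, P., Mirrokni, V., Zhong, P. PolySketchFormer: Fast Transformers via sketching polynomial kernels. ICML, 2024.
- Minsky, M., Papert, S. *Perceptrons*. MIT Press, 1969.
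- Opazo, V. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
- Sachdeva, S., Vishnoi, N. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 2011.
- Srinivasan, S., Tripathi, U., Venkitesh, S. On the probabilistic degrees of symmetric Boolean functions. arXiv:1910.02465, 2019.
- Sui, Y., Zhang, J., Tang, Y. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

## Appendix A. Proofs of the Upper Bounds

Both constructions approximate the exponential by a polynomial and then sketch that polynomial. We use one external result.

**Fact A.1 (Alman & Williams, 2015).** Fix a threshold function $\mathbf 1\{|z|\ge t\}$ on $M$ bits and $0<\delta<1/4$. There is a random integer polynomial of degree $O(\sqrt{M\log(1/\delta)})$ that equals it at each $z\in\{0,1\}^M$ with probability at least $1-\delta$.

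### A.1 A truncated exponential and its sketch

Let $T_i$ be the Chebyshev polynomials. Let $X$ be the difference of two independent Poisson variables of mean $R/2$, and define

$$
p_{R,g}(u)=\mathbb E\big[T_{|X|}(1+u/R)\,\mathbf 1\{|X|\le g\}\big].
$$

This polynomial has degree at most $g$. It tracks $e^u$ up to a cutoff, and beyond the cutoff it becomes negligible relative to $e^u$.

**Lemma A.2 (Truncated exponential).**

(a) If $g\ge2\sqrt{R\ell}+4\ell$, then $|p_{R,g}(u)-e^u|\le2e^{-\ell}$ on $[-2R,0]$.

(b) For $u>0$, put $\mu(u)=\sqrt{2Ru+u^2}$ and $\Delta_g(u)=|e^{-u}p_{R,g}(u)-\mathbf 1\{\mu(u)\le g\}|$. Then $\Delta_g(u)\le1$ and $\sum_{g\ge0}\Delta_g(u)\le\sqrt{R+u}+1$.

(c) If $1+u/R=\alpha+\beta y$ with $|\alpha|+|\beta|\le A$, then the coefficients of $p_{R,g}$ as a polynomial in $y$ have $\ell_1$ norm at most $(2A+1)^g$.

*Proof.* We have $\mathbb Ee^{\theta X}=e^{R(\cosh\theta-1)}$ for all complex $\theta$.

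(a) Write $1+u/R=\cos\theta$. Then $e^u=\mathbb E\cos(\theta X)=\mathbb ET_{|X|}(1+u/R)$, so the error is at most $\Pr[|X|>g]$. Apply Chernoff's bound with parameter $\sigma=g/(R+g)$ and use $\cosh\sigma-1\le\sigma^2/(2(1-\sigma))$. This gives $\Pr[|X|>g]\le2e^{-g^2/(2(R+g))}\le2e^{-\ell}$.

(b) Write $1+u/R=\cosh\theta$ with $\theta>0$. By the symmetry of $X$,

$$
e^{-u}p_{R,g}(u)=\mathbb E\big[e^{\theta X-u}\mathbf 1\{|X|\le g\}\big]=\Pr\nolimits_\theta[|X|\le g],
$$

where $\Pr_\theta$ is the exponentially tilted law. Under this law $X$ has mean $R\sinh\theta=\mu(u)$ and variance $R\cosh\theta=R+u$. The indicators of $|X|\le g$ and $\mu(u)\le g$ differ for at most $|X-\mu(u)|+1$ integers $g$. Taking expectations proves the claim.

(c) The recurrence $T_{i+1}(z)=2zT_i(z)-T_{i-1}(z)$ shows by induction that $T_i(\alpha+\beta y)$ has coefficient norm at most $(2A+1)^i$. ∎

**Lemma A.3 (Sketch).** For all $g$ and $r_0$ there is a random map $\psi_0:\mathbb B^d\to\mathbb R^{r_0}$ with the following property. For every $q$ and every $F(y)=\sum_{i\le g}c_iy^i$, there is a read-out $\varphi_0$ such that, for each $k$, the value $\langle\varphi_0,\psi_0(k)\rangle$ has mean $F(\langle q,k\rangle)$ and variance at most $2(g+1)\|c\|_1^2/r_0$.

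*Proof.* Let $a=\bigoplus_ic_iq^{\otimes i}$ and $b=\bigoplus_ik^{\otimes i}$. Let $\Pi$ have $r_0$ rows and independent $N(0,1/r_0)$ entries. Set $\varphi_0=\Pi a$ and $\psi_0(k)=\Pi b$. The mean is $\langle a,b\rangle$ and the variance is $(\|a\|^2\|b\|^2+\langle a,b\rangle^2)/r_0$. ∎

### A.2 Proof of the upper bound in Theorem 4.2

Put $t=\log(Z/(\tau n))\in[-\rho,2\rho]$ and $u_j=(x_j-t)/2\in[-3\rho/2,\rho]$. Then

$$
P_j=\frac{e^{2u_j}}{\tau n},\qquad \sum_je^{2u_j}=\tau n .
$$

Take $R=\rho$, $\delta^2=\varepsilon^2\tau/27$, $\ell=\log(2/\delta)$, and

$$
G=\Big\lceil2\sqrt{\rho\ell}+4\ell+27(\sqrt{2\rho}+1)/\varepsilon^2\Big\rceil=O(\sqrt{\rho\Lambda}).
$$

By Lemma A.2(b) and averaging, some $g\in\{G,\dots,2G-1\}$ satisfies

$$
\sum_{j:\,u_j>0}e^{2u_j}\Delta_g(u_j)\le\frac{\sqrt{2\rho}+1}{G}\,\tau n\le\delta^2n .
$$

Select the keys $\Omega=\{j:u_j>0,\ \mu(u_j)>g\}$. They are the highest-scoring keys. Each has $P_j>1/(\tau n)$, so $|\Omega|\le\tau n$. Let $S=P\mathbf 1_\Omega$ and $h_j=e^{u_j}\mathbf 1\{j\notin\Omega\}$, so that $P_j-S_j=h_j^2/(\tau n)$. Lemma A.2(a) for $u_j\le0$, and the last display for $u_j>0$, give

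$$
\sum_j(p_{R,g}(u_j)-h_j)^2\le2\delta^2n .
$$

Lemma A.2(c) applies with $y=\langle q,k\rangle$ and $A=2$. Use Lemma A.3 with degree $2G-1$ and $r_0=\lceil4G\cdot25^{2G}/\delta^2\rceil$. It gives unbiased estimates $\hat p_j$ of $p_{R,g}(u_j)$ with variance at most $\delta^2$. Hence $\mathbb E\|\hat p-h\|_2^2\le3\delta^2n=\varepsilon^2\tau n/9$.

Set $L_j=\hat p_j^{\,2}/(\tau n)\ge0$, which is a read-out of $\psi_0\otimes\psi_0$. Since $\|h\|_2^2\le\tau n$, Cauchy–Schwarz gives

$$
\mathbb E\|S+L-P\|_1\le\frac{\mathbb E\big[\|\hat p-h\|_2\,(2\|h\|_2+\|\hat p-h\|_2)\big]}{\tau n}\le\frac{2\varepsilon}3+\frac{\varepsilon^2}9\le\varepsilon .
$$

The rank is $r_0^2=\exp O(\sqrt{\rho\Lambda})$.

For the bound $O(\log n)$, partition $\mathbb B^d$ into finitely many cells of diameter at most $\varepsilon/(2\rho)$. Hash the cells independently to $r=\lceil2n^2/\varepsilon\rceil$ buckets, and let $\psi(k)$ be the indicator vector of the bucket of $k$. Take $S=0$. With probability at least $1-\varepsilon/2$, no two occupied cells collide. In that case give each occupied bucket the smallest weight $P_j$ in it, so that $e^{-\varepsilon/2}P\le L\le P$. Otherwise output zero. The expected error is at most $\varepsilon$. ∎

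### A.3 Proof of Theorem 4.3 and of the upper bound in Theorem 4.5

Now put $t=\log(2Z/(\tau n))\in[-3\rho,3\rho]$ and $u_j=x_j-t$. Then $P_j=2e^{u_j}/(\tau n)$, so at most $\tau n/2$ keys have $u_j>0$. Set

$$
\delta=\varepsilon\tau/10,\qquad\ell=\log(2/\delta),\qquad\kappa=(\rho/\Lambda)^{1/3},\qquad R=\kappa^2\ell .
$$

Note that $\kappa\ge1$, $\rho/R\le\kappa$ and $\kappa\ell=O((\rho\Lambda^2)^{1/3})$.

*The filter.* Extend queries and keys to unit vectors, using one new coordinate for queries and another for keys. Draw $M=\lceil20\kappa^2\ell\rceil$ Gaussian hyperplanes. Each leaves $q$ and $k$ on the same side with probability $1-\arccos\langle q,k\rangle/\pi$. This function of $\langle q,k\rangle$ has slope at least $1/\pi$. So the probability for a key with $u\ge-R$ exceeds that for a key with $u\le-2R$ by at least $1/(\pi\kappa)$.

By Hoeffding's inequality, a suitable threshold function of the $M$ agreement bits equals 1 in the first case and 0 in the second, except with probability $\delta$. Let $\Gamma_j$ be the value at key $j$ of its polynomial from Fact A.1. For fixed $q$, this is a combination of monomials of degree $O(\kappa\ell)$ in the $M$ sign bits of the key. There are $\exp O(\kappa\ell\log2\kappa)$ such monomials.

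*The exponential.* Take $g=\lceil6\kappa\ell\rceil$. By Lemma A.2(a), $p_{R,g}$ has error at most $\delta$ on $[-2R,0]$. Part (c), with $A=1+4\kappa$, bounds its coefficient norm by $(11\kappa)^g$. Use Lemma A.3 with $r_0=\lceil2(g+1)(11\kappa)^{2g}/\delta^3\rceil$. By Chebyshev's inequality, each estimate $\hat p_j$ is within $\delta$ of $p_{R,g}(u_j)$, except with probability $\delta$.

*Fusion.* Set $L_j=2\Gamma_j\hat p_j/(\tau n)$. This is a read-out of the tensor product of the two feature maps, which has dimension $\exp O(\kappa\ell\log2\kappa)$.

Call a key *faulty* if the threshold function, its polynomial or the sketch fails on it. Each key is faulty with probability at most $3\delta$. Suppose that key $j$ is not faulty and that $u_j\le0$. Then either $\Gamma_j=1$ and $u_j>-2R$, or $\Gamma_j=0$ and $e^{u_j}<e^{-R}\le\delta$. In both cases $|L_j-P_j|\le4\delta/(\tau n)$.

With probability at least $1-6\delta/\tau$, at most $\tau n/2$ keys are faulty. In that event set $S_j=P_j-L_j$ on the faulty keys and on those with $u_j>0$. Otherwise output $S=L=0$. The expected error is at most $4\delta/\tau+6\delta/\tau=\varepsilon$. This proves Theorem 4.3.

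For binary inputs, replace each hyperplane by a uniformly random coordinate. The agreement probability then has slope $1/2$ in the normalized inner product. Use $p_{R,g}$ itself in place of its sketch. Then $L_j$ is a polynomial of degree $O(\kappa\ell)$ in $k_j$. ∎

## Appendix B. Proofs of the Lower Bounds for Gating

The proof has three ingredients. A nonnegative sparse branch cannot help on a diffuse row. Chebyshev extrapolation gives a test that detects the target row and annihilates all features of low degree. A random query has very small correlation with the remaining features.

### B.1 Diffuse rows and extrapolation

**Lemma B.1 (No cancellation).** If $S,L\ge0$ and $S$ has at most $\tau n$ nonzero entries, then

$$
\|L-P\|_1\le\|S+L-P\|_1+\tau n\max_jP_j .
$$

*Proof.* On the support of $S$ we have $-P_j\le L_j-P_j\le S_j+L_j-P_j$. Elsewhere the two errors coincide. ∎

**Lemma B.2 (Extrapolation).** Let $0<\eta\le1/4$ and $g\ge1$. There are nodes $y_0,\dots,y_g\in[0,1-\eta]$ and weights $w_i$ such that $F(1)=\sum_iw_iF(y_i)$ whenever $\deg F\le g$, and

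$$
1\le W:=\sum_i|w_i|\le e^{3g\sqrt\eta}.
$$

*Proof.* Use Lagrange interpolation at the extrema of $T_g$, rescaled to $[0,1-\eta]$. The weights alternate in sign, as do the values of $T_g$ at the nodes. Hence $W=T_g\big(\frac{1+\eta}{1-\eta}\big)=\cosh(2g\operatorname{artanh}\sqrt\eta)$. Finally, $2\operatorname{artanh}\sqrt\eta\le3\sqrt\eta$. ∎

### B.2 Proof of the lower bound in Theorem 4.2

Consider a gated scheme of rank $r$. We may assume $r\le n^{1/3}$. Replace any output of error greater than one by zero, so that $\|L\|_1\le2$ always. Put

$$
D=\lfloor\rho/2\rfloor,\qquad\lambda=\min\Big\{\frac\Lambda5,\frac D{80},\frac{\log n}2\Big\}\ge0.9,\qquad\eta=\frac{20\lambda}D,\qquad g=\Big\lfloor\sqrt{\lambda D/180}\Big\rfloor .
$$

Checking the three cases for $\lambda$ shows that $g=\Omega(\min\{\log n,\sqrt{\rho\Lambda}\})$. Lemma B.2 supplies nodes and weights with $W\le e^\lambda$.

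**The random input.** Split $4D$ coordinates into blocks of four. The query $q\in\{0,\pm1\}^{4D}$ has one nonzero entry in each block, with independent uniform positions and signs. Keys lie in $\{\pm1\}^{4D}$, and the score is $\langle q,k\rangle$. The norm product is $2D\le\rho$, so this input can be rescaled into our model.

For $y\in[0,1]$, let $\nu_{q,y}$ be the product distribution on keys with mean $yq$. Let $f(k)=e^{\langle q,k\rangle-D}\le1$. Under $\nu_{q,1}$ we have $f=1$. For $y\le1-\eta$,

$$
\mathbb E_{\nu_{q,y}}f=\Big(1-\tfrac12(1-y)(1-e^{-2})\Big)^D\le e^{-8\lambda}.
$$

The context has three kinds of keys, drawn independently given $q$.

- There are $n_0=10r$ uniform *anchors* $a_1,\dots,a_{n_0}$. Each is repeated $\lfloor n/(4n_0)\rfloor\ge n/(5n_0)$ times.
- There are $n_1=\lfloor n/(4W)\rfloor\ge n/(5W)$ *top keys*, drawn from $\nu_{q,1}$.
- The remaining $n_2\ge n/2$ keys are *background keys*. Each picks an index $i$ with probability $|w_i|/W$ and is drawn from $\nu_{q,y_i}$.

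We have $P_j\le f(k_j)/n_1\le5W/n$. Since $5W\tau\le5\tau^{4/5}\le0.13$, Lemma B.1 gives

$$
\mathbb E\|L-P\|_1\le\varepsilon+0.13\le0.18. \tag{1}
$$

The expected attention mass outside the top keys is at most $5We^{-8\lambda}\le0.01$.

**Bounded coordinates for the features.** Call a key $k$ *good* if $\psi(k)=\sum_s\beta_s(k)\psi(a_s)$ for some coefficients $|\beta_s(k)|\le1$. Fix such coefficients as functions of $\psi$, the anchors and $k$. Set $\beta_s(k)=0$ when $k$ is not good.

Among any $n_0+1$ vectors in $\mathbb R^r$, choose a basis of their span with maximum volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. By exchangeability, a fresh uniform key is therefore good with probability at least $1-r/(n_0+1)\ge0.9$. After averaging over $q$, each top key is uniform and independent of $\psi$ and the anchors. So the expected attention mass on top keys that are not good is at most $0.1$.

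**The test.** Let $\xi_j=0$ on anchors and $\xi_j=1$ on top keys. On a background key with index $i$, let $\xi_j=-\operatorname{sign}(w_i)Wn_1/n_2$. Then $|\xi_j|\le1$, and

$$
\mathbb E\sum_{j\text{ good}}\xi_jP_j\ge1-0.1-2(0.01)=0.88 .
$$

Write $Y_s=\sum_j\xi_j\beta_s(k_j)$. By (1),

$$
\frac12\le\mathbb E\sum_{j\text{ good}}\xi_jL_j=\mathbb E\sum_s\langle\varphi,\psi(a_s)\rangle Y_s\le\frac{10n_0}n\,\mathbb E\max_s|Y_s| . \tag{2}
$$

The last step uses $\|L\|_1\le2$ and the repetition of the anchors.

**The test is small on every coordinate.** Condition on $\psi$ and the anchors, and expand $\beta_s(k)=\sum_I\hat\beta_s(I)k^I$ in Fourier characters. Then $\sum_I\hat\beta_s(I)^2\le1$. Given $q$, the variable $Y_s$ has variance at most $n$ and mean

$$
n_1\sum_I\hat\beta_s(I)\,q^I\Big(1-\sum_iw_iy_i^{|I|}\Big).
$$

The bracket vanishes for $|I|\le g$, and its absolute value is always at most $1+W$. The monomials $q^I$ are orthogonal because the signs of $q$ are uniform, and $\mathbb E(q^I)^2\le4^{-|I|}$. Since $n_1(1+W)\le n$, we get $\mathbb EY_s^2\le n^24^{-g}+n$. Substituting $\max_s|Y_s|\le(\sum_sY_s^2)^{1/2}$ into (2) gives

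$$
\frac12\le10\,(10r)^{3/2}\big(2^{-g}+n^{-1/2}\big).
$$

Thus $\log r=\Omega(\min\{g,\log n\})$, as required. ∎

### B.3 Proof of Theorem 4.4

Index rows and columns by $a,b\in\{0,1\}^D$. Put $c_a=\lfloor|a|/2\rfloor$ and use the scores $-5(\langle a,b\rangle-c_a)^2$. The vectors $(a,-c_a/\sqrt D)$ and $(b,\sqrt D)$ have squared norm at most $2D$. Their tensor squares realize these scores with $\rho=20D^2$.

For uniform $b$, the value $c_a$ is a mode of $\langle a,b\rangle$. It follows that $P_{ab}\le(D+1)/n$. It also follows that row $a$ puts mass at most $2\sum_{i\ge1}e^{-5i^2}\le0.02$ on the columns with $\langle a,b\rangle\ne c_a$. Hence $\chi_a(b)=(-1)^{\langle a,b\rangle-c_a}$ satisfies $\langle\chi_a,P_a\rangle\ge0.96$.

Let $S,L$ be as in part 1, with $r=\operatorname{rank}L$. Lemma B.1 gives $\|L_a-P_a\|_1\le0.51$. Choose a maximum-volume basis $u_1,\dots,u_r$ from the $\ell_1$ unit ball of the row space of $L$. Since $\|L_a\|_1\le2$, Cramer's rule shows that $L_a$ has coefficients in $[-2,2]$.

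Let $H=100r(D+1)$ and $\mathcal G=\{b:\sum_i|u_i(b)|\le H/n\}$. At most $rn/H$ columns lie outside $\mathcal G$, and they carry mass at most $0.01$ in each row of $P$. Therefore

$$
0.4\le\langle\chi_a,L_a\mathbf 1_{\mathcal G}\rangle\le2\sum_i|\langle\chi_a,u_i\mathbf 1_{\mathcal G}\rangle| .
$$

By Parseval's identity, $\mathbb E_a\langle\chi_a,u_i\mathbf 1_{\mathcal G}\rangle^2=\|u_i\mathbf 1_{\mathcal G}\|_2^2\le H/n$. Averaging over $a$ gives $0.4\le2r\sqrt{H/n}$. Thus $r^3\ge n/(2500(D+1))\ge n^{3/4}$.

For part 2, apply Theorem 4.3 with $\varepsilon=1/20$ and concatenate $O(D)$ copies as in Section 5. The rank is $\exp O(D^{2/3}\log^{5/3}D)=n^{o(1)}$. ∎

## Appendix C. Proofs of the Degree Lower Bounds

Ordinary symmetrization fails here, because the polynomial may be arbitrarily large on the masked keys. We first construct averages that avoid those keys without raising the degree. These averages exist only near the middle of the cube. We therefore use several blocks with geometrically increasing weights, which cover a long interval of scores at unit resolution.

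### C.1 Symmetrization away from a prescribed set

Let $m$ be even, let $1\le J<m/2$ be an integer, and let $\mathcal X=(\{0,1\}^m)^b$, with blocks $x_0,\dots,x_{b-1}$. For $c\in\{-J,\dots,J\}^b$, define the slice

$$
\mathcal X_c=\{x:\ |x_\ell|=m/2+c_\ell\text{ for all }\ell\}.
$$

Write $\mathbb E_c$ for the uniform average over $\mathcal X_c$.

**Lemma C.1 (Robust symmetrization).** Suppose that $\mathcal B\subseteq\mathcal X$ has density at most $\frac12e^{-4bJ^2/m}(m+1)^{-2b}$. Then there are functions $\pi_c:\mathcal X_c\to[0,2]$ that vanish on $\mathcal B$, satisfy $\mathbb E_c\pi_c=1$, and have the following property. For every polynomial $p$, the map $c\mapsto\mathbb E_c[\pi_cp]$ agrees on $\{-J,\dots,J\}^b$ with a polynomial of total degree at most $\deg p$.

*Proof.* Put $h=m/2-J$. Let $V_0$ be the space of homogeneous multilinear polynomials $v$ of degree $h$ in $m$ variables that satisfy $\sum_i\partial_iv=0$. Counting constraints gives

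$$
\dim V_0\ge\binom mh-\binom m{h-1}\ge\frac1{m+1}\binom mh\ge\frac{2^me^{-4J^2/m}}{(m+1)^2}.
$$

The last step is the entropy lower bound on binomial coefficients, together with $\mathrm{KL}(\frac12-\theta\,\|\,\frac12)\le4\theta^2$.

Every $v\in V_0$ vanishes at Boolean points of weight below $h$. It is also invariant under translation along the all-ones vector, so $v(\mathbf 1-z)=(-1)^hv(z)$. It therefore vanishes at weights above $m-h$ as well. Let $V=V_0^{\otimes b}$ and $M=\dim V$. Elements of $V$ have degree $hb$, and they vanish on $\mathcal X$ outside the slices $\mathcal X_c$. By hypothesis, $|\mathcal B|\le M/2$.

Fix $v\in V$ and a polynomial $p$. For $w\in\{0,\dots,m\}^b$, let $A(w)$ be the average of $pv^2$ over the points with block weights $w$. A multilinear monomial with $s_\ell$ variables in block $\ell$ has average $\prod_\ell\binom{w_\ell}{s_\ell}/\binom m{s_\ell}$. After multilinearizing $pv^2$, we see that $A$ is a polynomial of total degree at most $2hb+\deg p$, and of degree at most $m$ in each variable.

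Fix one variable $w_\ell$ to a value in $\{0,\dots,h-1\}\cup\{m-h+1,\dots,m\}$. Then $A$ vanishes on the whole remaining grid, and hence identically in the other variables. So $A$ is divisible by

$$
\omega(w)=\prod_{\ell=0}^{b-1}\prod_{i=0}^{h-1}(w_\ell-i)(m-i-w_\ell).
$$

This polynomial has degree $2hb$, and $\omega_c:=\omega(\frac m2\mathbf 1+c)$ is positive for every $c\in\{-J,\dots,J\}^b$. We conclude that

$$
c\mapsto\mathbb E_c[pv^2]/\omega_c\quad\text{is a polynomial of degree at most }\deg p. \tag{3}
$$

Taking $p=1$ shows that $\|v\|^2:=\mathbb E_c[v^2]/\omega_c$ does not depend on $c$. This quadratic form is positive definite, since a nonzero multilinear polynomial is nonzero somewhere on $\mathcal X$. Both $V$ and the form are invariant under permutations within blocks.

Choose an orthonormal basis $v_1,\dots,v_M$ of $V$ whose first $M'\ge M-|\mathcal B|\ge M/2$ elements vanish on $\mathcal B$. The function $\sum_{i\le M}v_i^2$ does not depend on the choice of orthonormal basis. It is therefore invariant under permutations within blocks, so it is constant on $\mathcal X_c$ and equal to its mean $M\omega_c$. Define

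$$
\pi_c=\frac1{M'\omega_c}\sum_{i\le M'}v_i^2 .
$$

This function has mean one, vanishes on $\mathcal B$, and is at most $M/M'\le2$. The degree bound follows from (3). ∎

### C.2 From slices to a long interval

**Fact C.2 (Coppersmith & Rivlin, 1992).** There is an absolute constant $C_1$ with the following property. Let $U\ge g\ge1$ be integers. A polynomial of degree at most $g$ that is bounded by 1 in absolute value at the integers of $[0,U]$ is bounded by $C_1e^{C_1g^2/U}$ on all of $[0,U]$.

For integers $b\ge2$ and $a\ge1$, set

$$
J=2^ba,\qquad m=16b4^ba,\qquad H(c)=\sum_{\ell=0}^{b-1}2^\ell c_\ell,\qquad\mathcal C=\{c\in\{-J,\dots,J\}^b:H(c)\ge a\}.
$$

**Proposition C.3 (Degree in the presence of outliers).** Suppose that $a$ exceeds an absolute constant and that $(m+1)^{2b}\le e^{a/8}$. Let $\mathcal B\subseteq\mathcal X$ have density at most $4e^{-a/2}$. If a polynomial $p$ satisfies

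$$
\mathbb E_0\big[(1-p)_+\mathbf 1_{\mathcal X\setminus\mathcal B}\big]\le\tfrac14,\qquad\mathbb E_c\big[|p|\,\mathbf 1_{\mathcal X\setminus\mathcal B}\big]\le2e^{-3a/8}\quad\text{for all }c\in\mathcal C,
$$

then $\deg p=\Omega(J)$.

*Proof.* Let $g=\max\{1,\deg p\}$. We may assume $g\le J/6$. Since $4bJ^2/m=a/4$, Lemma C.1 applies. It gives a polynomial $F$ on $\mathbb R^b$ of degree at most $g$ with

$$
F(0)\ge\tfrac12,\qquad|F(c)|\le4e^{-3a/8}\quad(c\in\mathcal C).
$$

Let $e_0,\dots,e_{b-1}$ be the standard basis. Put $U=4^{b-1}a$ and $f(t)=F(t2^{1-b}e_{b-1})$. We claim that

$$
|f(t)|\le4e^{-a/4}\quad\text{for every integer }t\in[a,U]. \tag{4}
$$

The point $c^*=t2^{1-b}e_{b-1}$ has $H(c^*)=t$ and $\|c^*\|_\infty\le J/2$, but it need not be integral. We interpolate within the hyperplane $H=t$, which is parametrized by

$$
c(\sigma)=te_0+\sum_{\ell=1}^{b-1}\sigma_\ell(2e_{\ell-1}-e_\ell).
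$$

Write $c^*=c(\sigma^*)$. If $\sigma$ is integral and $\|\sigma-\sigma^*\|_\infty\le g$, then $c(\sigma)$ is integral and $\|c(\sigma)-c^*\|_\infty\le3g\le J/2$. Hence $c(\sigma)\in\mathcal C$.

Interpolate $F(c(\sigma))$ in each variable at the $2g$ integers $\lfloor\sigma_\ell^*\rfloor-g+1,\dots,\lfloor\sigma_\ell^*\rfloor+g$. In absolute value, each Lagrange weight at $\sigma^*_\ell$ has numerator at most $(g!)^2$ and denominator at least $g!\,(g-1)!$. The absolute weights for one variable therefore sum to at most $2g^2$. The total loss over all variables is at most $(2g^2)^b\le(m+1)^{2b}\le e^{a/8}$. This proves (4).

Apply Fact C.2 on $[a,U]$, whose length is at least $3U/4\ge g$. Then apply Lemma B.2 with $y=1-t/U$ and $\eta=a/U=4^{1-b}$. Writing $\theta=g/J$, we have $g^2/U=4\theta^2a$ and $3g\sqrt\eta=6\theta a$. Thus

$$
\tfrac12\le f(0)\le4C_1\exp\!\big(a(-\tfrac14+6C_1\theta^2+6\theta)\big).
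$$

For large $a$, this forces $\theta$ to exceed a positive absolute constant. ∎

### C.3 Proof of Theorem 4.6 and of the lower bound in Theorem 4.5

**Parameters.** For Theorem 4.5 put $N=\rho$, and for Theorem 4.6 put $\Lambda=\log s$. In both cases $C\log^2N\le\Lambda\le N$. Let $a=\lfloor\Lambda/2048\rfloor$, and let $b$ be the largest integer with $16b8^ba\le N$. Then $2\le b=O(\log(2N/\Lambda))$ and $m2^b\le N$. For large $C$, the hypotheses of Proposition C.3 on $a$ hold. By the maximality of $b$,

$$
J^3=8^ba^3\ge\frac{Na^2}{128(b+1)} .
$$

It therefore suffices, for each theorem, to verify the remaining hypotheses of Proposition C.3.

Define $z(x)\in\{0,1\}^N$ as follows. Repeat the complement of each bit of block $\ell$ exactly $2^\ell$ times, and pad with equally many zeros and ones. This map is affine and injective, and $|z(x)|=N/2-H(c)$ for $x\in\mathcal X_c$.

**Threshold polynomials.** By averaging, some outcome of $\mathbf p$ fails at $z(x)$ only for $x$ in a set $\mathcal B$ of density at most $1/s\le e^{-a}$. Let $p(x)=\mathbf p(z(x))/s$. Outside $\mathcal B$, we have $p\ge1$ on $\mathcal X_0$, and $|p|\le e^{-a}$ on $\mathcal X_c$ for $c\in\mathcal C$. Proposition C.3 now proves Theorem 4.6.

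**Attention.** Take the all-ones query, and associate with $x$ the key $k(x)=2z(x)-\mathbf 1$. Its score is $-2H(c)$ when $x\in\mathcal X_c$.

Build a context in which $\mathcal X_0$ supplies a fraction $\alpha_0=1/\lceil e^{a/2}\rceil$ of the keys. Each slice with $c\in\mathcal C$ supplies a fraction $\alpha_c=(1-\alpha_0)/|\mathcal C|$. Within a slice, all points have the same multiplicity. These fractions are rational, so a suitable $n$ exists. Since $|\mathcal C|\le(m+1)^b\le e^{a/8}$,

$$
\alpha_c\ge\tfrac12e^{-a/8}\ge\alpha_0\quad(c\in\mathcal C),\qquad Z\le(\alpha_0+e^{-2a})n\le2\alpha_0n .
$$

Fix an outcome of the scheme with error at most $\varepsilon$, and let $p(x)=Z\langle\varphi,\psi(k(x))\rangle$. Its degree is at most that of the features. Let $\mathcal B$ consist of the points of the context that have more than half of their copies in the support of $S$. The density of $\mathcal B$ in every slice, and hence in $\mathcal X$, is at most $2\tau/\alpha_0\le4e^{-a/2}$.

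Outside the support of $S$, the errors $|p-e^{-2H(c)}|$ sum to at most $\varepsilon Z$. For $c\in\{0\}\cup\mathcal C$, this gives

$$
\mathbb E_c\big[|p-e^{-2H(c)}|\,\mathbf 1_{\mathcal X\setminus\mathcal B}\big]\le4\varepsilon\alpha_0/\alpha_c .
$$

For $c=0$, the right side is at most $1/4$. For $c\in\mathcal C$, we obtain

$$
\mathbb E_c\big[|p|\,\mathbf 1_{\mathcal X\setminus\mathcal B}\big]\le8\varepsilon e^{-3a/8}+e^{-2a}\le2e^{-3a/8}.
$$

Proposition C.3 gives $\deg p=\Omega(J)$, which completes the proof of Theorem 4.5. ∎
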